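# Spaces with Ricci Curvature Bounded Below and Asymptotics of the Graph Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal and Tewodrose expanded the Gaussian graph Laplacian on manifolds with kinks, for a $C^2$ metric, a $C^2$ density and a $C^3$ function. We obtain the interior term and the border term without any manifold structure. The space is any compact $\mathrm{RCD}(K,N)$ space with $N<\infty$, collapsed or not, and the kernel is built from its distance. The samples have a Lipschitz density on an arbitrary set of finite perimeter.

For every $f$ in the domain of the Laplacian, the continuous graph Laplacian converges almost everywhere. The second-order part of the limit is a multiple of $2\Delta f-\operatorname{tr}\operatorname{Hess}f$. If $f$ is also Lipschitz, we identify the $t^{-1/2}$ term at perimeter-almost every border point, prove a two-term expansion in $L^2$ for the volume-normalized operator, and transfer the pointwise limits to random samples. For uniform sampling of a non-collapsed space, boundedness in $L^2$ of the graph Laplacian characterizes the domain of $\Delta$.

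## 1. From Samples to Operators

Let $X_1,\dots,X_n$ be independent samples from a probability measure $\mu=p\,\mathfrak m$ on a $d$-dimensional metric measure space $(M,\mathsf d,\mathfrak m)$. With $k_t(x,y)=e^{-\mathsf d(x,y)^2/t}$, the **continuous** and **discrete graph Laplacians** are

$$L_tf(x)=\frac1{t^{d/2+1}}\int k_t(x,y)\big(f(x)-f(y)\big)\,d\mu(y),$$

$$L_{n,t}f(x)=\frac1{nt^{d/2+1}}\sum_{j=1}^nk_t(x,X_j)\big(f(x)-f(X_j)\big).$$

Pal and Tewodrose (2025a,b) define these operators in this generality and find their asymptotics on Riemannian manifolds with kinks. They assume a $C^2$ metric, $p\in C^2$ and $f\in C^3$. At interior points,

$$L_tf\to-\tfrac14\pi^{d/2}\big(p\Delta f+2\langle\nabla p,\nabla f\rangle\big).\tag{1}$$

At cusps, and at border points that are Lipschitz and continuously directionally differentiable,

$$\sqrt t\,L_tf(x)\to-\tfrac12\Gamma\big(\tfrac{d+1}2\big)\,p(x)\,d_xf(v(x)),\tag{2}$$

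where $v(x)$ is the integral of the inward unit directions.

We replace smoothness of the space by a lower Ricci bound. The main difficulty is (1). The integrand of $L_tf$ has total size $t^{-1/2}$, so a finite limit depends on a cancellation of relative order $\sqrt t$, which tangent cones do not detect. On a manifold this cancellation is read off in exponential coordinates. Our spaces may have dense singular sets, and we construct a substitute for those coordinates at almost every point.

## 2. From Kinks to Ricci Lower Bounds

Throughout, $(M,\mathsf d,\mathfrak m)$ is a **compact $\mathrm{RCD}(K,N)$ space** with $N<\infty$, full support and more than one point. The class contains closed weighted Riemannian manifolds, convex bodies, compact Alexandrov spaces and compact Ricci limit spaces. In particular, it contains convex surfaces with a dense set of cone points.

We write $\mathsf d_x=\mathsf d(x,\cdot)$, and $\omega_j$ for the volume of the unit ball of $\mathbb R^j$. The Laplacian $\Delta$ is self-adjoint on $L^2(\mathfrak m)$, with domain $D(\Delta)$. On a convex body it is the Neumann Laplacian.

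**The sampling measure.** We take

$$p=q\,1_E,\qquad \int p\,d\mathfrak m=1,$$

where $q\ge0$ is Lipschitz and $E\subset M$ has finite perimeter. The perimeter measure is denoted by $\sigma$. The set $E$ plays the role of the manifold with kinks, and $E=M$ is allowed. The kernel always uses the distance of $M$.

**Known facts.** We use the following results.

**(F1)** $M$ is geodesic, and $\mathfrak m(B_R(x))\le C(R/r)^N\mathfrak m(B_r(x))$ for $r\le R$. A weak $(1,1)$-Poincaré inequality holds. For Lipschitz $h$, $|\nabla h|$ equals the pointwise Lipschitz constant a.e. (Sturm, 2006; Rajala, 2012; Cheeger, 1999).

**(F2)** The spectrum of $\Delta$ is discrete and its eigenfunctions are Lipschitz. The heat semigroup satisfies $|\nabla P_\tau h|^2\le e^{-2K\tau}P_\tau|\nabla h|^2$. For $\tau\le1$, its kernel at $(y,z)$ is at most $C\,\mathfrak m(B_{\sqrt\tau}(y))^{-1}e^{-\mathsf d(y,z)^2/(5\tau)}$ (Ambrosio, Gigli and Savaré, 2014; Jiang, Li and Zhang, 2016).

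**(F3)** Every $f\in D(\Delta)$ has a symmetric Hessian in $L^2$. Moreover $|\nabla f|\in W^{1,2}$ and $|\nabla|\nabla f||\le|\operatorname{Hess}f|$. Polynomials in eigenfunctions belong to $D(\Delta)$ and obey the usual product rules for $\Delta$ and $\operatorname{Hess}$. For two such functions, $\langle\nabla u,\nabla v\rangle\in W^{1,2}$ has differential $\operatorname{Hess}u(\nabla v,\cdot)+\operatorname{Hess}v(\nabla u,\cdot)$ (Gigli, 2018; Debin, Gigli and Pasqualetto, 2021).

**(F4)** The tangent module has constant dimension $d$, the essential dimension. This is the $d$ used in $L_t$. The limit $\vartheta(x)=\lim_{r\downarrow0}\mathfrak m(B_r(x))/(\omega_dr^d)$ exists in $(0,\infty)$ a.e. (Bruè and Semola, 2020; Gigli and Pasqualetto, 2022; Ambrosio, Honda and Tewodrose, 2018).

**(F5)** For every $x$ and a.e. $y$, there is a unique geodesic $\gamma^{xy}:[0,1]\to M$ from $x$ to $y$. For $h\ge0$ and $0<s\le1$,

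$$\int h(\gamma_s^{xy})\,d\mathfrak m(y)\le Cs^{-N}\int h\,d\mathfrak m$$

(Gigli, Rajala and Sturm, 2016).

**(F6)** Let $(\mu_\tau)$ be a $W_2$-geodesic on a closed interval, with uniformly bounded densities and with velocity fields $\nabla\phi_\tau$ given by Kantorovich potentials. For $f\in D(\Delta)$, the function $\tau\mapsto\int f\,d\mu_\tau$ is $C^2$. Its first two derivatives are $\int\langle\nabla f,\nabla\phi_\tau\rangle\,d\mu_\tau$ and $\int\operatorname{Hess}f(\nabla\phi_\tau,\nabla\phi_\tau)\,d\mu_\tau$ (Gigli and Tamanini, 2021).

**(F7)** The differentiation theorem for measures holds with respect to $\sigma$. At $\sigma$-a.e. $x$, the space and the set blow up to some $\mathbb R^j$ and a half-space, with convergence of perimeter measures. Thus, for balls centered at $x$, for $\lambda>0$ and as $r\downarrow0$,

$$\frac{\mathfrak m(B_{\lambda r})}{\mathfrak m(B_r)}\to\lambda^j,\qquad
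\frac{\mathfrak m(E\cap B_r)}{\mathfrak m(B_r)}\to\frac12,\qquad
\frac{r\,\sigma(B_r)}{\mathfrak m(B_r)}\to\frac{\omega_{j-1}}{\omega_j}.$$

In particular $\sigma\perp\mathfrak m$ (Ambrosio, 2002; Ambrosio, Bruè and Semola, 2019; Bruè, Pasqualetto and Semola, 2023).

**The inward normal derivative.** For Lipschitz $f\in D(\Delta)$, there is a unique $\partial_\nu f\in L^\infty(\sigma)$ such that

$$\int_E\big(\langle\nabla\varphi,\nabla f\rangle+\varphi\Delta f\big)\,d\mathfrak m=-\int\varphi\,\partial_\nu f\,d\sigma\tag{3}$$

for all Lipschitz $\varphi$. This is the usual Gauss–Green formula. To obtain it, take Lipschitz $0\le h_i\le1$ with $h_i\to1_E$ in $L^1$ and $|\nabla h_i|\mathfrak m\rightharpoonup\sigma$. The left side equals $-\lim\int\varphi\langle\nabla h_i,\nabla f\rangle\,d\mathfrak m$, so its modulus is at most $\operatorname{Lip}(f)\int|\varphi|\,d\sigma$. Duality gives (3).

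## 3. Main Results

Set

$$Z_t(x)=\int k_t(x,y)\,d\mathfrak m(y),\qquad A_th(x)=\frac1{Z_t(x)}\int k_t(x,y)h(y)\,d\mathfrak m(y).$$

Volume growth may vary from point to point, so we also use the volume-normalized operator

$$\mathcal L_tf(x)=\frac{t^{d/2}}{Z_t(x)}L_tf(x)=-\frac1tA_t\big(p\,(f-f(x))\big)(x).$$

The two terms of the expansion are

$$\mathcal B_tf(x)=\frac1{2Z_t(x)}\int k_t(x,y)\,q(y)\,\partial_\nu f(y)\,d\sigma(y),$$

$$\mathcal Qf=\tfrac14\,1_E\Big(q\,\big(2\Delta f-\operatorname{tr}\operatorname{Hess}f\big)+2\langle\nabla q,\nabla f\rangle\Big).$$

All statements below are made under the assumptions of Section 2.

**Theorem 1 (*Continuous* graph Laplacian: the interior term).** *Let $f\in D(\Delta)$. For $\mathfrak m$-a.e. $x$, as $t\downarrow0$,*

$$\mathcal L_tf(x)\to-\mathcal Qf(x),\qquad L_tf(x)\to-\pi^{d/2}\vartheta(x)\,\mathcal Qf(x).$$

**Theorem 2 (*Continuous* graph Laplacian: the border term).** *Let $f\in D(\Delta)$ be Lipschitz.*

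*(a) Let $x$ be any point at which the mean of $|\Delta f|+|\operatorname{Hess}f|$ over $B_r(x)$ is $o(1/r)$. Then*

$$\mathcal L_tf(x)=-\mathcal B_tf(x)+o(t^{-1/2}).$$

*If $\Delta f$ and $\operatorname{Hess}f$ are bounded, the error is $O(1)$, uniformly on $M$.*

*(b) For $\sigma$-a.e. $x$,*

$$\sqrt t\,\mathcal L_tf(x)\to-\frac{q(x)\,\partial_\nu f(x)}{2\sqrt\pi}.$$

**Theorem 3 (Two-term expansion in $L^2$).** *For every Lipschitz $f\in D(\Delta)$,*

$$\|\mathcal L_tf+\mathcal B_tf+\mathcal Qf\|_{L^2(\mathfrak m)}\to0.$$

*If $E=M$, then $\mathcal L_tf\to-\mathcal Qf$ in $L^2(\mathfrak m)$ for every $f\in D(\Delta)$.*

**Theorem 4 (*Discrete* graph Laplacian).** *Let $f\in D(\Delta)$ be Lipschitz and let $t_n\to0$.*

*(a) For $\mathfrak m$-a.e. $x$, if $nt_n^{d/2+1}\to\infty$, then*

$$L_{n,t_n}f(x)\xrightarrow{P}-\pi^{d/2}\vartheta(x)\,\mathcal Qf(x).$$

*(b) For $\sigma$-a.e. $x$ with $q(x)>0$, if $n\,\mathfrak m(B_{\sqrt{t_n}}(x))\to\infty$, then*

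$$\frac{\sum_jk_{t_n}(x,X_j)\big(f(x)-f(X_j)\big)}{\sqrt{t_n}\,\sum_jk_{t_n}(x,X_j)}\xrightarrow{P}-\frac{\partial_\nu f(x)}{\sqrt\pi}.$$

*In either case the convergence is almost sure if the quantity in the hypothesis, divided by $\log n$, tends to infinity.*

On a Riemannian manifold with its volume measure, $\vartheta=1$ and $\operatorname{tr}\operatorname{Hess}=\Delta$, so the limit in Theorem 1 is (1). Section 5.1 recovers (2) at Euclidean kinks from Theorem 2(a). In the general expansion of Pal and Tewodrose, the border term carries an error $o(t^{-1/2})$, which can exceed the constant term. The remainder in Theorem 3 tends to zero in $L^2$ of the whole space, border layer included.

## 4. Proofs

When a point $x$ is fixed, write $B_r=B_r(x)$ and

$$[h]_r=\frac1{\mathfrak m(B_r)}\int_{B_r}|h|\,d\mathfrak m.$$

The bold notation $h=\mathbf o(r^a)$ means $[h]_r=o(r^a)$ as $r\downarrow0$, and similarly for $\mathbf O$. We use it for tensors too. We always take $t\le1$.

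### 4.1 Two lemmas

**Lemma 5.** *One has $Z_t(x)\asymp\mathfrak m(B_{\sqrt t})\ge ct^{N/2}$, uniformly in $x$. Moreover:*

1. *If $h\in L^1$ and $h=\mathbf o(r^a)$, then $Z_t^{-1}\int e^{-c\mathsf d_x^2/t}|h|\,d\mathfrak m=o(t^{a/2})$ for each $c>0$. The same holds with a finite measure in place of $|h|\mathfrak m$.*
2. *If $h\in W^{1,2}$, $h=\mathbf o(1)$ and $|\nabla h|=\mathbf o(r^a)$ with $a\ge0$, then $h=\mathbf o(r^{a+1})$.*
3. *If $h$ is Lipschitz and $h=\mathbf o(r)$, then $\sup_{B_r}|h|=o(r)$.*

*Parts 1 and 2 also hold with big-O rates, keeping the hypothesis $h=\mathbf o(1)$ in part 2.*

**Proof.** Decomposition into dyadic annuli and (F1) give

$$\frac1{\mathfrak m(B_{\sqrt t})}\int e^{-c\mathsf d_x^2/t}|h|\,d\mathfrak m\le C\sum_{i\ge0}e^{-c4^{i-1}}2^{iN}[h]_{2^i\sqrt t},$$

where empty annuli may be omitted. Since $Z_t\ge e^{-1}\mathfrak m(B_{\sqrt t})$, this proves the first assertion and, by dominated convergence, part 1.

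For part 2, the Poincaré inequality bounds the oscillation of $h$ in mean on $B_r$ by $o(r^{a+1})$. It gives the same bound for the difference between the means on $B_r$ and $B_{r/2}$. Sum over the radii $2^{-i}r$, along which the means tend to zero.

For part 3, suppose that $|h(y)|\ge\varepsilon r$ for some $y\in B_r$. Then $|h|\ge\varepsilon r/2$ on a ball of radius $c\varepsilon r$ around $y$. By (F1), $[h]_{2r}\ge c_\varepsilon r$, which is impossible for small $r$. ∎

The next lemma expands $f$ at the integration variable instead of at $x$. Define

$$R_xf=f-f(x)-\big\langle\nabla f,\nabla\tfrac12\mathsf d_x^2\big\rangle.$$

The last term depends weakly continuously on $x$ in $L^2$, so we can choose a jointly measurable version.

**Lemma 6.** *Let $f\in D(\Delta)$. For a.e. pair $(x,y)$,*

$$|R_xf(y)|\le\mathsf d(x,y)^2\int_0^1|\operatorname{Hess}f|(\gamma_\tau^{xy})\,d\tau.\tag{4}$$

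*If $f$ is Lipschitz, (4) holds for every $x$ and a.e. $y$. In that case $R_xf=\mathbf o(r)$ at every $x$ where $\operatorname{Hess}f=\mathbf o(r^{-1})$.*

**Proof.** Fix $x$, $s\in(0,1)$ and a Borel set $S$ of positive measure. Push the normalized measure $\mathfrak m|_S$ forward by $y\mapsto\gamma^{xy}_\tau$. For $\tau\in[s,1]$ this gives a $W_2$-geodesic, whose densities are bounded by (F5). Its velocity is $\nabla(\mathsf d_x^2/2\tau)$, which has length $\mathsf d(x,y)$ at $\gamma_\tau^{xy}$.

Apply (F6) and Taylor's formula at $\tau=1$. Since $S$ is arbitrary, for a.e. $y$,

$$\Big|f(y)-f(\gamma_s^{xy})-(1-s)\big\langle\nabla f,\nabla\tfrac12\mathsf d_x^2\big\rangle(y)\Big|
\le\mathsf d(x,y)^2\int_s^1|\operatorname{Hess}f|(\gamma_\tau^{xy})\,d\tau.\tag{5}$$

For Lipschitz $f$, letting $s\downarrow0$ gives (4). Averaging (5) and using (F5) also gives

$$[R_xf]_r\le2sr\operatorname{Lip}(f)+Cs^{-N}r^2[\operatorname{Hess}f]_r.$$

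Divide by $r$, let $r\downarrow0$ and then $s\downarrow0$. This proves the last assertion.

For general $f$, apply (F5) with center $y$. It gives $\iint|h(\gamma_s^{xy})|\,d\mathfrak m\,d\mathfrak m\le C\|h\|_1$ for $s\le1/2$. Approximating $f$ by continuous functions, we see that $f(\gamma_s^{xy})\to f(x)$ in $L^1(\mathfrak m\otimes\mathfrak m)$. So (5) yields (4) along a subsequence. ∎

### 4.2 Normal coordinates at almost every point

Fix $f\in D(\Delta)$. The eigenfunctions span a dense subspace of $W^{1,2}$, so their differentials generate the cotangent module. By (F4), almost all of $M$ is covered by countably many sets $S$, on each of which the differentials of some $d$ eigenfunctions $e_1,\dots,e_d$ form a basis.

Let $\alpha$ be an $L^2$ one-form, and write $\alpha=\sum\alpha_i\,de_i$ on $S$. For a.e. $x\in S$,

$$\alpha-\sum_i\alpha_i(x)\,de_i=\mathbf o(1).$$

To see this, apply Lebesgue's theorem to the countably many functions $|\alpha-\sum c_i\,de_i|$ with rational $c_i$. Then let $c_i\to\alpha_i(x)$, using that the $de_i$ are bounded. The same argument applies to two-tensors.

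Call $x$ **good** if these expansions hold for $df$, $dq$, $\operatorname{Hess}f$ and every $\operatorname{Hess}e_i$, and $x$ is a Lebesgue point of $f$, $\Delta f$ and every $\langle\nabla e_i,\nabla e_j\rangle$. Almost every point is good. In this subsection and the next, constants may depend on $x$.

At a good point, an affine change of $(e_1,\dots,e_d)$ gives functions $v_1,\dots,v_d$ that vanish at $x$ and satisfy

$$\begin{aligned}
\langle\nabla v_i,\nabla v_j\rangle&=\delta_{ij}+\mathbf o(1),\\
df&=\textstyle\sum a_i\,dv_i+\mathbf o(1),&
dq&=\textstyle\sum b_i\,dv_i+\mathbf o(1),\\
\operatorname{Hess}f&=\textstyle\sum H_{ij}\,dv_i\otimes dv_j+\mathbf o(1),&
\operatorname{Hess}v_l&=\textstyle\sum\Gamma^l_{ij}\,dv_i\otimes dv_j+\mathbf o(1).
\end{aligned}\tag{6}$$

All coefficients are constants, and $H$ and $\Gamma^l$ are symmetric. After discarding a null set of points $x$, we have $a\cdot b=\langle\nabla f,\nabla q\rangle(x)$ and $\operatorname{tr}H=\operatorname{tr}\operatorname{Hess}f(x)$.

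As in Bruè, Mondino and Semola (2023), we remove the Hessians at $x$ by a quadratic correction. Put

$$u_l=v_l-\tfrac12\sum_{i,j}\Gamma^l_{ij}v_iv_j,\qquad
G_{ij}=\langle\nabla u_i,\nabla u_j\rangle,\qquad
\eta=\|G-I\|_{\rm op},\qquad \rho=|u|.$$

By the product rules, $u$ is Lipschitz, $\Delta u$ is bounded, and $du_l=dv_l+O(\mathsf d_x)$. For some constant vector $\beta$,

$$\operatorname{Hess}u=\mathbf o(1),\qquad \Delta u=\beta+\mathbf o(1),\qquad \eta=\mathbf o(r).\tag{7}$$

The last estimate follows from Lemma 5(2), because $G-I=\mathbf o(1)$ and $|\nabla G|\le C|\operatorname{Hess}u|$. Since $\rho\nabla\rho=\sum u_i\nabla u_i$, we also have

$$\big||\nabla\rho|^2-1\big|\le\eta\quad\text{a.e. on }\{\rho>0\}.\tag{8}$$

**Proposition 7.** *At a good point, $\rho(y)/\mathsf d_x(y)\to1$ as $y\to x$, and*

$$\rho-\mathsf d_x=\mathbf o(r^2).$$

When $N>d$, the bound (F5) allows geodesics to concentrate near $x$. So we cannot simply integrate (7) along them. The first two steps below bypass the initial part of each geodesic, and the last step uses a differential inequality.

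**Proof.** *Step 1: $\rho\le\mathsf d_x+C\mathsf d_x^2$ everywhere.* Let $h=\xi\cdot v$ for a unit vector $\xi\in\mathbb R^d$. The following bounds are uniform in $\xi$. By (6) and Lemma 5(2), $|\nabla h|^2-1=\mathbf O(r)$.

Since $h$ is a finite combination of eigenfunctions, $\|\nabla(h-P_\tau h)\|_\infty\le C\tau$. Hence (F2) gives

$$|\nabla h|^2\le1+P_\tau\big||\nabla h|^2-1\big|+C\tau.$$

Take $\tau=r^2$. For $y\in B_r$, the heat kernel at $(y,z)$ is at most $C\mathfrak m(B_r)^{-1}e^{-\mathsf d_x(z)^2/(10r^2)}$. By Lemma 5(1), $|\nabla h|\le1+Cr$ a.e. on $B_r$. Therefore $|\nabla h|\le1+C\mathsf d_x$ a.e.

By (F5), almost every geodesic from $x$ spends zero time in a given null set. Integration along geodesics and continuity give $|h|\le\mathsf d_x+C\mathsf d_x^2$ everywhere. Take the supremum over $\xi$ and use $|u-v|\le C\mathsf d_x^2$.

*Step 2: $(\rho-\mathsf d_x)_+=\mathbf o(r^2)$.* Fix $s\in(0,1)$. Apply Step 1 at $\gamma_s^{xy}$, and use $|\nabla\rho|\le1+\eta$ on the rest of the geodesic. For a.e. $y\in B_r$,

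$$\rho(y)-\mathsf d_x(y)\le Cs^2r^2+r\int_s^1\eta(\gamma_\tau^{xy})\,d\tau.$$

By (F5),

$$[(\rho-\mathsf d_x)_+]_r\le Cs^2r^2+Cs^{-N}r[\eta]_r.$$

Divide by $r^2$ and use (7), letting $r\downarrow0$ and then $s\downarrow0$.

*Step 3: $w=(\mathsf d_x-\rho)_+$ satisfies $\sup_{B_r}w=o(r)$.* The tangent module has dimension $d$, so the operator $\sum_i\nabla u_i\otimes\nabla u_i$ has the same eigenvalues as $G$. Since $|\nabla\mathsf d_x|=1$ a.e., the vector $(\langle\nabla u_i,\nabla\mathsf d_x\rangle)_i$ has length at least $1-\eta$. Now

$$u_i=\mathsf d_x\langle\nabla u_i,\nabla\mathsf d_x\rangle+R_xu_i,$$

so $w\le\mathsf d_x\eta+|R_xu|$. This is $\mathbf o(r)$ by (7) and Lemma 6, and Lemma 5(3) proves the claim.

Together with Step 1, this gives $\rho/\mathsf d_x\to1$. Fix a ball $U$ around $x$ on which $\mathsf d_x/2\le\rho\le2\mathsf d_x$.

*Step 4: $w=\mathbf o(r^2)$.* Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For small $r$, the function $\chi_r=1_U\,\chi(\rho/r)$ is Lipschitz, equals $1$ on $B_{r/2}$, and is supported in $B_{5r}$. For Lipschitz $h$ put $I_h(r)=\int h\chi_r\,d\mathfrak m$. Then $I_1(r)\asymp\mathfrak m(B_r)$.

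Let $Y=\nabla(\rho^2/2)$. By (8) and the product rule,

$$|r\partial_r\chi_r+\langle Y,\nabla\chi_r\rangle|\le C\eta\,1_{B_{5r}},\qquad
\operatorname{div}Y=\operatorname{tr}G+u\cdot\Delta u=d+O(\eta+\mathsf d_x).$$

Integration by parts and (7) give

$$rI_h'=d\,I_h+\int\chi_r\langle Y,\nabla h\rangle\,d\mathfrak m+O\Big(rI_1\sup_{B_{5r}}|h|\Big).$$

In particular, $rI_1'=(d+O(r))I_1$.

On $\{w=0\}$ we have $\nabla w=0$ a.e. On $U\cap\{w>0\}$, the identity $|\nabla\mathsf d_x|=1$ and (8) give

$$\langle Y,\nabla w\rangle=\rho\big(\langle\nabla\rho,\nabla\mathsf d_x\rangle-|\nabla\rho|^2\big)\le\rho\,|\nabla\rho|\,(1-|\nabla\rho|)\le\rho\eta.$$

By (7) and Step 3, $rI_w'\le d\,I_w+o(r^2)I_1$. Step 3 also gives $I_w/I_1=o(r)$. Hence

$$r\,(I_w/I_1)'\le o(r^2).$$

Integrating from $0$ gives $I_w/I_1=o(r^2)$. Since $w\ge0$ and $\chi_r\ge1_{B_{r/2}}$, we conclude that $w=\mathbf o(r^2)$. ∎

### 4.3 Proof of Theorem 1

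Fix a good point $x$, and evaluate all averages $A_t$ at $x$.

*Moments of the coordinates.* Let $0\le\zeta\le1$ be a Lipschitz cutoff supported in $U$ and equal to $1$ near $x$. Set $\kappa_t=\zeta e^{-\rho^2/t}$. Then

$$|k_t(x,\cdot)-\kappa_t|\le Ct^{-1}\mathsf d_x\,|\rho-\mathsf d_x|\,e^{-\mathsf d_x^2/(4t)}+Ce^{-c/t}.$$

By Proposition 7 and Lemma 5,

$$\int\kappa_t\,d\mathfrak m\sim Z_t,\qquad
\int|k_t-\kappa_t|\,\mathsf d_x\,d\mathfrak m=o(t)Z_t.\tag{9}$$

Also,

$$\langle\nabla u_i,\nabla\kappa_t\rangle=-\frac2t\,\kappa_t\sum_jG_{ij}u_j+O(e^{-c/t}),$$

and $|Gu-u|\le\eta\rho=\mathbf o(r^2)$. For Lipschitz $h$, integration by parts therefore gives

$$\int\kappa_t\,h\,u_i\,d\mathfrak m=\frac t2\int\kappa_t\big(h\Delta u_i+\langle\nabla h,\nabla u_i\rangle\big)\,d\mathfrak m+o(t)Z_t.$$

Take $h=1$ and $h=u_j$, and use (7) and (9):

$$A_tu_i=\frac t2\beta_i+o(t),\qquad A_t(u_iu_j)=\frac t2\delta_{ij}+o(t).\tag{10}$$

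*Expansion of $f$.* Let

$$g=f-f(x)-a\cdot u-\tfrac12H(u,u)\in D(\Delta).$$

By (6) and (7), each of $g$, $|\nabla g|$ and $|\operatorname{Hess}g|$ is $\mathbf o(1)$. Apply Lemma 5(2) first to $|\nabla g|$, using (F3), and then to $g$. This gives

$$|\nabla g|=\mathbf o(r),\qquad g=\mathbf o(r^2).$$

Integration by parts now yields $|A_t\Delta g|\le2t^{-1}A_t(\mathsf d_x|\nabla g|)\to0$. On the other hand,

$$\Delta g=\Delta f(x)-a\cdot\beta-\operatorname{tr}H+\mathbf o(1).$$

Therefore

$$a\cdot\beta=\Delta f(x)-\operatorname{tr}H.\tag{11}$$

*Expansion of $p$.* Lemma 5(2) gives $q=q(x)+b\cdot u+\mathbf o(r)$. For a.e. $x$, the set $E$ has density $1_E(x)$, and $\sigma(B_r)=o(\mathfrak m(B_r))$ because $\sigma\perp\mathfrak m$. Write $\lambda_r=\mathfrak m(E\cap B_r)/\mathfrak m(B_r)$. The Poincaré inequality, extended to $1_E$ by approximation, gives

$$\lambda_r(1-\lambda_r)\le Cr\,\frac{\sigma(B_{Cr})}{\mathfrak m(B_r)}=o(r).$$

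Thus $1_E=1_E(x)+\mathbf o(r)$.

*Conclusion.* Since $p$ is bounded and $|u|\le C\mathsf d_x$, these expansions give

$$p\,(f-f(x))=1_E(x)\Big(q(x)\big(a\cdot u+\tfrac12H(u,u)\big)+(a\cdot u)(b\cdot u)\Big)+\mathbf o(r^2).$$

Apply $t^{-1}A_t$. By (10), (11) and Lemma 5, the limit is

$$1_E(x)\Big(q(x)\big(\tfrac12(\Delta f(x)-\operatorname{tr}H)+\tfrac14\operatorname{tr}H\big)+\tfrac12a\cdot b\Big)=\mathcal Qf(x).$$

Finally, every finite signed measure $\lambda$ satisfies

$$\int k_t(x,y)\,d\lambda(y)=\int_0^\infty2\tau e^{-\tau^2}\lambda(B_{\tau\sqrt t})\,d\tau.\tag{12}$$

With $\lambda=\mathfrak m$, (F4) gives $t^{-d/2}Z_t(x)\to\pi^{d/2}\vartheta(x)$ a.e. This proves the statement for $L_t$. ∎

### 4.4 Proof of Theorem 2

Write $f-f(x)=\langle\nabla f,\nabla\frac12\mathsf d_x^2\rangle+R_xf$, and note that $k_t\nabla\frac12\mathsf d_x^2=-\frac t2\nabla k_t$. Apply (3) with $\varphi=q\,k_t(x,\cdot)$. This gives the exact identity

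$$\mathcal L_tf(x)+\mathcal B_tf(x)=-\frac12A_t\Big(1_E\big(q\Delta f+\langle\nabla q,\nabla f\rangle\big)\Big)(x)-\frac1tA_t(p\,R_xf)(x).\tag{13}$$

Under the hypothesis of (a), Lemmas 5 and 6 show that the right side is $o(t^{-1/2})$. If $\Delta f$ and $\operatorname{Hess}f$ are bounded, (4) and the uniform bound $A_t(\mathsf d_x^2)(x)\le Ct$ show that it is uniformly bounded.

For (b), the measure $(|\Delta f|+|\operatorname{Hess}f|)\mathfrak m$ is singular to $\sigma$. So for $\sigma$-a.e. $x$, its mass on $B_r$ is $o(\sigma(B_r))$, which is $o(\mathfrak m(B_r)/r)$ by (F7). Thus (a) applies.

Let $\lambda=q\,\partial_\nu f\,\sigma$. For $\sigma$-a.e. $x$, (F7) gives

$$\frac{r\lambda(B_r)}{\mathfrak m(B_r)}\to\frac{\omega_{j-1}}{\omega_j}\,q(x)\,\partial_\nu f(x).$$

Use (12) for $\lambda$ and for $\mathfrak m$. Dominated convergence is justified by (F1) and the bound $|\lambda|(B_r)\le C_x(1+r^{-1})\mathfrak m(B_r)$. We obtain

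$$2\sqrt t\,\mathcal B_tf(x)\to\frac{\omega_{j-1}\Gamma(\frac{j+1}2)}{\omega_j\Gamma(\frac j2+1)}\,q(x)\,\partial_\nu f(x)=\frac{q(x)\,\partial_\nu f(x)}{\sqrt\pi}.\qquad∎$$

### 4.5 Proof of Theorem 3

For $h\ge0$, define

$$S_th(x)=\frac1{Z_t(x)}\int k_t(x,y)\frac{\mathsf d(x,y)^4}{t^2}\int_0^1h(\gamma_\tau^{xy})\,d\tau\,d\mathfrak m(y).$$

The operators $S_t$ and $A_t$ are bounded on $L^\infty$, uniformly in $t$. We show the same on $L^1$, by the argument of the segment inequality of Cheeger and Colding (1996).

For $z=\gamma_\tau^{xy}$, (F1) gives

$$\frac{k_t(x,y)}{Z_t(x)}\Big(1+\frac{\mathsf d(x,y)^4}{t^2}\Big)\le C\,\frac{e^{-\mathsf d(x,y)^2/(2t)}}{\mathfrak m(B_{\sqrt t}(z))}.\tag{14}$$

For $\tau\ge1/2$, use $\mathsf d(x,y)\ge\mathsf d(x,z)$ and apply (F5) with center $x$. The contribution of these $\tau$ to $\int S_th\,d\mathfrak m$ is at most

$$C\iint\frac{e^{-\mathsf d(x,z)^2/(2t)}}{\mathfrak m(B_{\sqrt t}(z))}\,h(z)\,d\mathfrak m(x)\,d\mathfrak m(z)\le C\|h\|_1.$$

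For $\tau\le1/2$, exchange $x$ and $y$ on the right side of (14). Taking $z=y$ in (14) gives the bound for $A_t$.

Any $h\in L^1$ is the sum of a bounded function and a function of small $L^1$ norm. Hence the families $\{S_th\}$ and $\{A_th\}$ are uniformly integrable. Put

$$W_t(x)=t^{-1}\big(A_t(|R_xf|^2)(x)\big)^{1/2}.$$

By (4) and Jensen's inequality,

$$W_t^2\le S_t(|\operatorname{Hess}f|^2).\tag{15}$$

It follows that the squares of the right side of (13) are uniformly integrable.

The left side of (13) tends to $-\mathcal Qf$ a.e. Indeed, Theorem 1 applies to $\mathcal L_tf$, while $\mathcal B_tf\to0$ a.e. by Lemma 5(1) and $\sigma\perp\mathfrak m$. Vitali's convergence theorem gives convergence in $L^2$.

If $E=M$, then (13) holds with $\mathcal B_t=0$ for every $f\in D(\Delta)$, by the definition of $\Delta$. The rest of the argument does not use that $f$ is Lipschitz. ∎

### 4.6 Proof of Theorem 4

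We use the standard concentration argument, as in Hein, Audibert and von Luxburg (2007). Both

$$\frac{k_t(x,X_j)\big(f(x)-f(X_j)\big)}{\sqrt t\,Z_t(x)}\qquad\text{and}\qquad\frac{k_t(x,X_j)}{Z_t(x)}$$

are bounded in modulus by $C/Z_t$ and have first absolute moment at most $C$. Their variances are therefore at most $C/Z_t$. Their means are $\sqrt t\,\mathcal L_tf(x)$ and $A_tp(x)$.

By Bernstein's inequality, each sample mean deviates from its expectation by more than $\delta\le1$ with probability at most $2e^{-cnZ_t\delta^2}$.

For (a), take $\delta=\varepsilon\sqrt{t_n}$ and use Theorem 1 and $Z_t\sim(\pi t)^{d/2}\vartheta(x)$. For (b), take $\delta=\varepsilon$ and use Theorem 2(b). The limit of the denominator comes from $A_tp(x)\to q(x)/2$, which follows from (F7) and (12). The almost-sure statements follow from the Borel–Cantelli lemma. ∎

## 5. Examples and Applications

### 5.1 Euclidean kinks and a collapsed interval

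Let $E\subset\mathbb R^d$ be bounded and of finite perimeter, and let $M$ be a large closed ball. Take $f\in C^2$ with support in the interior of $M$. Theorem 2(a) applies at every point.

Suppose that $0\in\overline E$ and that $E/r$ converges in $L^1_{\rm loc}$ to a cone $\mathcal C$ as $r\downarrow0$. By (3),

$$\mathcal B_tf(0)=t^{-1}A_t\big(p\,\langle\nabla f,y\rangle\big)(0)+O(1).$$

The substitution $y=\sqrt t\,z$ gives

$$\sqrt t\,L_tf(0)\to-q(0)\int_{\mathcal C}e^{-|z|^2}d_0f(z)\,dz
=-\tfrac12\Gamma\big(\tfrac{d+1}2\big)\,q(0)\,d_0f\Big(\int_{\mathcal C\cap S^{d-1}}\theta\,d\theta\Big).$$

This is formula (2).

For a collapsed example, take $M=[0,1]$ and $\mathfrak m=x^{N-1}dx$ with $N>1$. Then

$$\Delta f=f''+\frac{N-1}xf',\qquad 2\Delta f-\operatorname{tr}\operatorname{Hess}f=f''+\frac{2(N-1)}xf'.$$

Thus the limit need not be a multiple of $\Delta f$, even for constant $p$. The doubled drift is familiar for smooth densities. Theorem 1 expresses it without differentiating the density of $\mathfrak m$.

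### 5.2 Recovering the domain of the Laplacian

Pal and Tewodrose interpret the vanishing of (2) as a generalized Neumann condition. On non-collapsed spaces, the graph Laplacian determines the operator domain exactly.

**Corollary 8.** *Suppose that $\mathfrak m=\mathcal H^N$, $E=M$ and $p$ is constant. For $f\in L^2(\mathfrak m)$,*

$$f\in D(\Delta)\iff\liminf_{t\downarrow0}\|L_tf\|_2<\infty.$$

*In that case $L_tf\to-\frac14\pi^{d/2}p\,\Delta f$, both a.e. and in $L^2$.*

**Proof.** Here $d=N$, $\vartheta=1$ a.e., $\mathfrak m(B_r)\le Cr^d$ and $\operatorname{tr}\operatorname{Hess}=\Delta$ (De Philippis and Gigli, 2018; Han, 2018). So $t^{-d/2}Z_t$ is bounded and tends to $\pi^{d/2}$ a.e. Theorems 1 and 3 give the stated convergence for $f\in D(\Delta)$.

Conversely, suppose that $\|L_tf\|_2\le C$ along a sequence $t\downarrow0$. The operator $L_t$ is symmetric. For $\varphi\in D(\Delta)$, taking limits along that sequence gives

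$$\tfrac14\pi^{d/2}p\,\Big|\int f\Delta\varphi\,d\mathfrak m\Big|=\lim\Big|\int\varphi\,L_tf\,d\mathfrak m\Big|\le C\|\varphi\|_2.$$

Since $\Delta$ is self-adjoint, $f\in D(\Delta)$. ∎

This applies to every convex body, whatever its edges and vertices.

### 5.3 Ball averages

The same estimates identify the asymptotic mean value Laplacian of Minne and Tewodrose (2020) as a strong limit.

**Corollary 9.** *On every compact $\mathrm{RCD}(K,N)$ space as above, and for every $f\in D(\Delta)$,*

$$\frac1{r^2\mathfrak m(B_r(x))}\int_{B_r(x)}\big(f-f(x)\big)\,d\mathfrak m\longrightarrow\frac{2\Delta f-\operatorname{tr}\operatorname{Hess}f}{2(d+2)}\qquad\text{in }L^2(\mathfrak m).$$

**Proof.** Put $t=r^2$ and $T=\operatorname{tr}\operatorname{Hess}f$. Integration by parts against $(r^2-\mathsf d_x^2)_+$ writes the left side as

$$\frac1{2\mathfrak m(B_r)}\int_{B_r}\Big(1-\frac{\mathsf d_x^2}{r^2}\Big)\Delta f\,d\mathfrak m+\frac1{r^2\mathfrak m(B_r)}\int_{B_r}R_xf\,d\mathfrak m.$$

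The two terms are bounded by $CA_t|\Delta f|$ and $CW_t$, so their squares are uniformly integrable. By (F4), the first tends to $\Delta f/(d+2)$ a.e. It remains to show that the second tends in measure to $-T/(2(d+2))$.

Let $\mathsf G_a$ be the Gamma law with density $s^{a-1}e^{-s}/\Gamma(a)$. For bounded $\psi$, set

$$\Lambda_t\psi(x)=t^{-1}A_t\big(\psi(\mathsf d_x^2/t)\,R_xf\big)(x).$$

Theorem 1 and (13), with $E=M$ and constant density, give $\Lambda_t1\to-T/4$ a.e. Replacing $t$ by $t/(i+1)$ shows that

$$\Lambda_t\psi\to-\frac T4\int\psi\,d\mathsf G_{d/2+1}\tag{16}$$

a.e. for $\psi(s)=e^{-is}$, $i=0,1,2,\dots$. Hence (16) holds for polynomials in $e^{-s}$.

By Cauchy–Schwarz,

$$|\Lambda_t\psi|\le W_t\,\big(A_t(\psi(\mathsf d_x^2/t)^2)\big)^{1/2}.$$

The first factor is bounded in $L^2$ by (15). If $\psi$ is bounded and piecewise continuous, (F4) shows that the second factor tends to $\|\psi\|_{L^2(\mathsf G_{d/2})}$ a.e. Polynomials in $e^{-s}$ are dense in $L^2(\mathsf G_{d/2}+\mathsf G_{d/2+1})$. So (16) holds in measure for all such $\psi$.

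Take $\psi(s)=e^s1_{[0,1)}(s)$ and multiply by $Z_t/\mathfrak m(B_r)$, which tends to $\Gamma(d/2+1)$ a.e. The limit is

$$-\frac T4\int_0^1s^{d/2}\,ds=-\frac T{2(d+2)}.\qquad∎$$

## 6. Earlier Work and Outlook

Belkin and Niyogi (2008) and Hein, Audibert and von Luxburg (2007) proved pointwise consistency on smooth manifolds. Belkin, Que, Wang and Zhou (2012) treated boundaries, edges and intersections. After the work of Pal and Tewodrose on kinks, Pal (2025) studied isolated singularities of the metric, and Brosse and Dalalyan (2026) found curvature corrections for Gaussian smoothing near corners. Dias (2026) proved $L^p$ convergence of mean value Laplacians on completions of Riemannian manifolds, controlling the singular set through its tubular neighborhoods. All these spaces are smooth away from a singular set.

For non-collapsed RCD spaces with vanishing metric-measure boundary, Adamowicz, Kijowski and Soultanis (2023) proved a weak asymptotic mean value property of harmonic functions. Bruè, Mondino and Semola (2023) showed that the metric-measure boundary vanishes on non-collapsed spaces without boundary. We know of no earlier almost-everywhere or strong convergence theorem for these operators on general RCD spaces.

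Several of our tools come from that literature. Second-order coordinates on Alexandrov spaces go back to Perelman (1994), and the quadratic correction in Section 4.2 is the device of Bruè, Mondino and Semola. Step 1 of Proposition 7 adapts the sharp gradient bound for splitting maps of Cheeger and Naber (2015). Estimates of the type (5) occur in Cheeger and Colding (1996) and, for RCD spaces, in Deng (2025). The difference $\Delta-\operatorname{tr}\operatorname{Hess}$ was studied by Han (2018). The main additional ingredient here is the second-order comparison with the distance in Proposition 7, which requires no non-collapsing assumption.

The following questions are not settled here:

- whether the results persist when the kernel uses the inner distance of a non-convex set $E$;
- whether the ball averages of Corollary 9 converge almost everywhere;
- whether the characterization of $D(\Delta)$ in Corollary 8 has a collapsed counterpart.
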